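\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Exploration along the Minimal Eigenvector\\ with Sharp Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to gather data for least squares is to keep asking for a feature vector
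aligned with the minimal eigenvector of the current Gram matrix. This rule drives
the active identification method of Mania, Jordan, and Recht. We determine how
fast it raises the smallest eigenvalue in the worst case. Suppose the vectors lie
in $\RR^k$, have norm at most $b$, and have alignment at least $\alpha$. After
$n\ge k\log(b^2/\alpha^2)$ rounds the answer is
$\alpha^2\bigl(n/k-c_k\log(b^2/\alpha^2)\bigr)$, up to an error that is doubly
logarithmic in $b/\alpha$ and independent of $n$ and $k$. The constants $c_k$ are
explicit and tend to one minus the Euler--Gompertz constant. We also find the
growth curve for smaller $n$, and show that no other choice of directions improves
either the slope or $c_k$. The guaranteed waiting time of the identification
method falls from polynomial to logarithmic in $b/\alpha$. The same inequality
shows that ordinary PCA, refitted after every point, has the optimal competitive
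ratio among deterministic online algorithms.
\end{abstract}

\section{Introduction}

Consider a dynamical system
\begin{align}\label{eq:system}
\vb x_{t+1}=A_\star\phi(\vb x_t,\vb u_t)+\vb w_t
\end{align}
with states in $\RR^d$, a known feature map $\phi$ with values in $\RR^k$, and an
unknown matrix $A_\star$. The accuracy of least squares is governed by the
smallest eigenvalue of the Gram matrix of the observed features. Mania, Jordan,
and Recht~\cite{mjr} raise this eigenvalue by aiming at it. In each round they
compute a minimal eigenvector and steer the system to a feature vector whose inner
product with that eigenvector is at least $\alpha$ in absolute value. Nothing else
is known about the vector that arrives, except that its norm is at most $b$.

Let $M_n$ be the Gram matrix after $n$ such rounds. Proposition~3 of~\cite{mjr}
states that
\begin{align}\label{eq:old}
\lmin(M_n)\ge\frac{\alpha^2n}{2k}-\frac{k-1}{2}\Bigl(b^2-\frac{\alpha^2}{2}\Bigr),
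\end{align}
and a remark there announces the refinement $\alpha^2n/k-O(\sqrt n)$. The bound
\eqref{eq:old} is vacuous until $n$ is of order $k^2b^2/\alpha^2$. We ask how fast
the smallest eigenvalue really grows, and whether aiming elsewhere would make it
grow faster. The first thing to understand is why $b$ matters at all.

\begin{example}\label{ex:intro}
Let $\alpha=1$ and $M=\mathrm{diag}(0,g)$ with $g\ge1$. Adding $vv^\top$ with
$v=(1,0)$ raises the smallest eigenvalue to $1$. The longer vector $v=(1,z)$ is
equally well aligned. However, $M+vv^\top$ then has determinant $g$ and largest
eigenvalue at least $g+z^2$, so its smallest eigenvalue is at most $g/(g+z^2)$.
With $z^2=9g$, nine tenths of the progress is lost. The gap between the
eigenvalues also grows about tenfold, so repeating the trick takes ever longer
vectors. \hfill$\square$
\end{example}

Each direction thus holds a budget of about $\log(b^2/\alpha^2)$ that can be spent
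on slowing down the others. Spending it has a cost: that direction leaves the
bottom of the spectrum, and later progress is shared among fewer eigenvalues. We
show that this trade-off accounts for the whole worst case.

\begin{thm*}[Informal]
After $n\ge k\log(b^2/\alpha^2)$ rounds, the worst-case smallest eigenvalue is
\[
\alpha^2\Bigl(\frac nk-c_k\log\frac{b^2}{\alpha^2}
+O\bigl(\log\log\tfrac b\alpha\bigr)\Bigr),
\qquad
\lim_{k\to\infty}c_k=1-\int_0^\infty\frac{e^{-y}}{1+y}\,dy=0.4036\ldots
\]
No rule for choosing directions guarantees a larger slope or a smaller $c_k$.
\end{thm*}

The lag behind $\alpha^2n/k$ therefore stays bounded as $n$ and $k$ grow. Our
proof also applies when the minimal eigenvector is replaced by the orthogonal
complement of any number of leading eigenvectors. In that form it is a worst-case
guarantee for principal component analysis (PCA) on arbitrary sequences.

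Section~\ref{sec:as} sets up the model and Section~\ref{sec:main} states the main
result and two consequences. Section~\ref{sec:general} contains the general
inequality behind them, and Section~\ref{sec:proof} the main proofs. Earlier work
is discussed in Section~\ref{sec:related} and open problems in
Section~\ref{sec:open}.

\textbf{Notation:} $\norm{\cdot}$ denotes the Euclidean norm of a vector and the
operator norm of a matrix. Logarithms are natural and $y_+=\max\{y,0\}$. Given
$v_1,v_2,\ldots\in\RR^k$, we write $M_t=\sum_{s\le t}v_sv_s^\top$.

\section{Assumptions}\label{sec:as}

Fix $k\ge2$ and $b\ge\alpha>0$, and let
\[
\Lambda=\log(b^2/\alpha^2),\qquad C_\Lambda=21+2\log(2+\Lambda).
\]
In round $t$ a \emph{rule} chooses a unit vector $p_t\in\RR^k$, the \emph{goal},
as a function of the past. A \emph{planner} sees the goal and answers with any
$v_t\in\RR^k$ that satisfies two conditions.

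\begin{assumption}\label{as:bounded}
$\norm{v_t}\le b$.
\end{assumption}

\begin{assumption}\label{as:aligned}
$|\ip{v_t}{p_t}|\ge\alpha$.
\end{assumption}

These are the properties that the planning and tracking routines of~\cite{mjr}
deliver in a successful round. The \emph{minimal eigenvector rule} takes $p_t$ to
be a minimal eigenvector of $M_{t-1}$. Let $V(n)$ be the infimum of $\lmin(M_n)$
under this rule, over all planners and all ways of breaking ties. Let
$V_\star(n)\ge V(n)$ be the supremum over all rules of the infimum over all
planners.

The ratio $b/\alpha$ can be very large for ordinary feature maps.

\begin{example}
For the monomials $(1,x,\ldots,x^{k-1})$ on $[-1,1]$ we have $b=\sqrt k$. The monic
Chebyshev polynomial of degree $k-1$ is bounded by $2^{2-k}$ on $[-1,1]$, and its
coefficient vector has norm at least one. No alignment larger than $2^{2-k}$ can
therefore be promised for every goal. \hfill$\square$
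\end{example}

\section{Main Result}\label{sec:main}

For $x\in(0,1]$ define $\theta(x)\ge0$ and $\kappa(x)\in(0,1]$ by
\[
(1+\theta(x))\,e^{-\theta(x)}=x,\qquad \kappa(x)=\frac1{1+\theta(x)}.
\]
The function $\kappa$ increases from $0$ to $1$. With $K$ ranging over real
numbers, let
\[
\Psi(n)=\sup_{K\ge k}\frac1K\Bigl(n-\Lambda\sum_{j=1}^{k-1}\kappa(j/K)\Bigr),
\qquad c_k=\frac1k\sum_{j=1}^{k-1}\kappa(j/k).
\]

\begin{thm}\label{thm:main}
For every $n\ge1$,
\[
\Psi(n)-C_\Lambda\le\frac{V(n)}{\alpha^2}\le\Psi(n)+3,
\qquad
\frac{V_\star(n)}{\alpha^2}\le\Psi(n)+1+\log(2+2k^2\Lambda).
\]
\end{thm}

The next statement describes $\Psi$. Its proof is in Appendix~\ref{app:shape}.

\begin{prop}\label{prop:shape}
If $n\ge k\Lambda$, then $\Psi(n)=n/k-c_k\Lambda$. Moreover,
$c_\infty-1/k\le c_k\le c_\infty$, where
$c_\infty=1-\int_0^\infty e^{-y}(1+y)^{-1}dy=0.4036\ldots$ For all $n\ge1$ and
$\Lambda>0$,
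\[
0\le\frac{\Psi(n)}{\Lambda}-\int_0^{n/(k\Lambda)}f(\tau)\,d\tau\le\frac1k,
\qquad
f(\tau)=\begin{cases}\tau^{-1}e^{1-1/\tau}&\text{if }\tau\le1,\\
1&\text{if }\tau>1.\end{cases}
\]
\end{prop}

For large $k$ and $\Lambda$ the worst case thus has a limit shape. At time
$n=\tau k\Lambda$ the smallest eigenvalue grows at a fraction $f(\tau)$ of the
ideal speed $\alpha^2/k$, and it reaches full speed at $n=k\Lambda$. The same curve
describes the best possible rule whenever $\log k=o(\Lambda)$. The minimal
eigenvector rule attains it without knowing $\alpha$, $b$, or $n$.

\subsection{System identification}

Suppose $T$ transitions of \eqref{eq:system} are collected in consecutive rounds.
Assume that $\norm{\phi}\le b$, that $\norm{\vb w_t}\le b_w$, and that $\vb w_t$
has mean zero given all states and inputs up to time $t$. Call a round
\emph{successful} if one of its features $\phi$ satisfies
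$|\ip{\phi}{p}|\ge\alpha$, where $p$ is a unit minimal eigenvector of the Gram
matrix at the start of the round.

\begin{cor}\label{cor:id}
Fix $n\ge3k(\Lambda+15)$. If at least $n$ rounds are successful, the final Gram
matrix has smallest eigenvalue at least $\alpha^2n/(2k)$. In that case, outside an
event of probability at most $\delta$, the least squares estimate satisfies
\[
\norm{\widehat A-A_\star}\le\frac{4b_w}{\alpha}
\sqrt{\frac kn\Bigl(4d+k\log\Bigl(1+\frac{2Tb^2}{\alpha^2n}\Bigr)
+2\log\frac1\delta\Bigr)}.
\]
\end{cor}

The analysis in~\cite{mjr} bounds the number of unsuccessful rounds of their
algorithm, with our $\alpha$ a constant fraction of their controllability
parameter. Corollary~\ref{cor:id} therefore applies to that algorithm as it
stands.\footnote{In the 2020 version of~\cite{mjr}, the factor $1/k$ in
\eqref{eq:old} is dropped when the bound is applied, so the rate stated there
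lacks our leading factor $\sqrt k$. The eigenvalue bound needs this factor, since
$\lmin\le Tb^2/k$.} The waiting time was the only place in their theorem where $b$
entered other than through a logarithm.

\subsection{Online PCA}\label{sec:pca}

Let $0\le r<m\le k$. In online PCA a learner chooses a subspace of dimension
$m-1$, sees $v_t$, and pays the squared distance $\ell_t$ from $v_t$ to the
subspace. The least total loss of a fixed $r$-dimensional subspace is $\OPT_r$,
the sum of all but the $r$ largest eigenvalues of $M_T$. \emph{Ordinary PCA}, also
called follow-the-leader, chooses the span of $m-1$ leading eigenvectors of
$M_{t-1}$, with ties broken arbitrarily.

\begin{cor}\label{cor:pca}
On every sequence with $\norm{v_t}\le1$, ordinary PCA satisfies
\[
\sum_{t=1}^T\ell_t\le\frac{m}{m-r}\OPT_r+23m.
\]
No deterministic learner achieves a smaller ratio, even with an additive term
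$o(T)$.
\end{cor}

There is no eigengap condition, and the additive term depends on neither $T$ nor
$k$. With $r$ components the ratio is $r+1$, and about $r/\epsilon$ extra
components reduce it to $1+\epsilon$. Both corollaries are proved in
Appendix~\ref{app:cor}.

\section{General Guarantee on Rank-One Updates}\label{sec:general}

The following inequality holds for arbitrary bounded sequences and does not use
Assumption~\ref{as:aligned}.

\begin{thm}\label{thm:general}
Let $0\le r<m\le k$ be integers and let $K\ge m$ be real. Under
Assumption~\ref{as:bounded}, the losses of ordinary PCA satisfy
\begin{align}\label{eq:general}
\sum_{t=1}^T\min\{\ell_t,\alpha^2\}\le\frac{K}{m-r}\OPT_r
+\alpha^2\Bigl(\Lambda\sum_{j=m-r}^{m-1}\kappa(j/K)+KC_\Lambda\Bigr).
\end{align}
Conversely, let $K=m$. For every deterministic learner there is a finite sequence
satisfying Assumption~\ref{as:bounded} on which the reverse inequality holds, with
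$KC_\Lambda$ replaced by $-r(1+\log(2+m\Lambda))$.
\end{thm}

When $m=k$, the loss $\ell_t$ is the squared inner product of $v_t$ with a minimal
eigenvector, and $\OPT_{k-1}=\lmin(M_T)$. Optimizing \eqref{eq:general} over $K$
then gives the lower bound on $V(n)$ in Theorem~\ref{thm:main}.

Our main tool says that an update can be absorbed, as in Example~\ref{ex:intro},
only if distant eigenvalues grow geometrically. Let $M$ be symmetric with
eigenvalues $\mu_1\le\dots\le\mu_k$, and let $M+vv^\top$ have eigenvalues
$\mu_1'\le\dots\le\mu_k'$. By interlacing, $\mu_i\le\mu_i'\le\mu_{i+1}$. Hence the
set $\xi=\bigcup_i[\mu_i,\mu_i']$ swept out by the eigenvalues has length
$|\xi|=\norm v^2$.

\begin{lemma}\label{lem:shift}
Let $\mu<L$, and let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue at
most $\mu$. Then
\[
\norm{\Pi v}^2\le\bigl|\xi\cap(-\infty,L]\bigr|\,
\exp\int_{\xi\cap[L,\infty)}\frac{dy}{y-\mu}.
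\]
\end{lemma}

\begin{proof}
For a finite union $X$ of compact intervals, with nondegenerate connected
components $[y_l,y_l']$, define the rational function
$F_X(z)=\prod_l(y_l'-z)/(y_l-z)$. For real $z\notin X$ it equals
$\exp\int_X dy/(y-z)$. Let $X=\xi\cap(-\infty,L]$ and $Y=\xi\cap[L,\infty)$, and
let $\Pi_\lambda$ denote the eigenprojections of $M$. The matrix determinant lemma
gives
\begin{align}\label{eq:secular}
1+\sum_\lambda\frac{\norm{\Pi_\lambda v}^2}{\lambda-z}
=\frac{\det(M+vv^\top-zI)}{\det(M-zI)}=F_X(z)F_Y(z).
\end{align}
In partial fractions,
\[
F_X(z)=1+\sum_l\frac{\rho_l}{y_l-z},\qquad
\rho_l=(y_l'-y_l)\prod_{i\ne l}\frac{y_i'-y_l}{y_i-y_l}>0,
\]
and expanding at infinity shows that $\sum_l\rho_l=|X|$. The function $F_Y$ is
finite, positive, and nondecreasing on $(-\infty,L)$. Comparing residues in
\eqref{eq:secular} at the points $\lambda\le\mu$ yields
$\norm{\Pi v}^2=\sum_{y_l\le\mu}\rho_lF_Y(y_l)\le|X|F_Y(\mu)$.
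\end{proof}

We also use one scalar inequality. For $x\in(0,1]$ and $J\in\RR$ we have
$e^{-J}/x=\kappa(x)e^{\theta(x)-J}\ge\kappa(x)(1+\theta(x)-J)$, that is,
\begin{align}\label{eq:scalar}
\frac{e^{-J}}{x}+\kappa(x)J\ge1.
\end{align}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}\label{sec:proof}

By scaling we assume $\alpha=1$, so that $b^2=e^\Lambda$. There are three parts.
\begin{itemize}
\item For each $j$ we build a potential that pays for every update made while a
group of $j$ eigenvalues is separated from those above it.
\item We split time into phases, each served by one potential, and obtain
\eqref{eq:general}.
\item We construct a planner that spends the budgets of the directions one at a
time. It gives all the converse bounds.
\end{itemize}

\subsection*{Part 1 of the proof.}

Let $q=m-r$ and $x_j=j/K$. For a positive semidefinite matrix $M$, let
$\lambda_1\le\dots\le\lambda_m$ be its $m$ largest eigenvalues, let $R$ be the sum
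of the others, and let $S_j=(\lambda_1+\dots+\lambda_j)/j$. Set
$\varepsilon=1/(2+\Lambda)$. For $2\le i\le m$ define
\[
G_i=8\sqrt{x_i},\qquad U_i=\frac{4b^2}{\varepsilon(1-x_{i-1})},\qquad
\omega_i(y)=\min\Bigl\{1,\ \kappa(x_{i-1})+\varepsilon+\frac4y\Bigr\},
\]
and
\[
\psi_i(g)=\int_{[G_i,U_i]\cap(-\infty,g]}\omega_i(y)\,\frac{dy}{y}.
\]
Thus $\psi_i(g)$ is roughly $\kappa(x_{i-1})\log g$, truncated at both ends. For
$q\le j\le m$ the potential is
\[
\Phi_j(M)=\frac KqR+KS_j+\sum_{j<i\le m}\psi_i(\lambda_i-S_j).
\]
Comparison with an integral gives, for $j\le l\le m$,
\begin{align}\label{eq:G}
\frac1K\sum_{j<i\le l}\frac1{G_i}\le\frac{\sqrt{x_l}-\sqrt{x_j}}4\le\frac14.
\end{align}
Each $\psi_i$ is nonnegative, nondecreasing, and $(1/G_i)$-Lipschitz. By
\eqref{eq:G}, a rise in $S_j$ adds more to $KS_j$ than it removes from the last
sum in $\Phi_j$. Hence $\Phi_j$ is nondecreasing in the semidefinite order.

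Call $M$ \emph{$j$-separated} if $\lambda_i-S_j\ge G_i$ for all $j<i\le m$.

\begin{lemma}\label{lem:step}
Suppose that $\norm v\le b$ and that $M$ and $M'=M+vv^\top$ are both
$j$-separated. Let $\ell$ be the squared distance from $v$ to the span of $m-1$
leading eigenvectors of $M$, and let $a=\min\{\ell,1\}$. Then
$\Phi_j(M')-\Phi_j(M)\ge a$.
\end{lemma}

\begin{proof}
If $j=m$, the increment is at least $\operatorname{tr}(M'-M)=\norm v^2\ge a$. Let
$j<m$. We mark quantities of $M'$ with a prime and put
\[
\sigma=S_j'-S_j,\qquad s=R'-R+j\sigma,\qquad
g_i=\lambda_i-S_j,\qquad h_i=\lambda_i'-S_j.
\]
Apply Lemma~\ref{lem:shift} with $\mu=\lambda_1$ and $L=\lambda_{j+1}$. Since
$\ell\le\norm{\Pi v}^2$ and $\lambda_1\le S_j<\lambda_{j+1}$,
\begin{align}\label{eq:absorb}
a\le s\exp\sum_{i>j}\int_{g_i}^{h_i}\frac{dy}y.
\end{align}
Separation of $M'$ means that $h_i-\sigma\ge G_i$. Hence
$\eta:=K^{-1}\sum_{i>j}(h_i-\sigma)^{-1}$ is at most $1/4$. Using
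$\psi_i(h_i)-\psi_i(h_i-\sigma)\le\sigma/(h_i-\sigma)$ and $q\le j$, we get
\begin{align}\label{eq:increment}
\Phi_j(M')-\Phi_j(M)\ge\frac{(1-\eta)s}{x_j}
+\sum_{i>j}\bigl(\psi_i(h_i)-\psi_i(g_i)\bigr).
\end{align}
If $s\ge2x_j$, the right side exceeds $1$ and we are done. Otherwise
$\sigma\le2/K\le G_i\le h_i-\sigma$, so that $h_i-\sigma\ge h_i/2$ for all $i>j$.

We next discard the very distant eigenvalues. Let $i_0$ be the least $i>j$ with
$h_i>U_i$, or $i_0=m$ if there is none. Set
\[
J=\sum_{j<i\le i_0}\int_{[g_i,h_i]\cap(0,U_i]}\frac{dy}y.
\]
By interlacing, the part of the intervals in \eqref{eq:absorb} that $J$ omits lies
above $U_{i_0}$. Its length is at most $b^2$, so it contributes at most
$b^2/U_{i_0}=\varepsilon(1-x_{i_0-1})/4$ to the exponent. Let $i_1$ minimize
$\omega_i(h_i)$ over $j<i\le i_0$, and put
\[
x=x_{i_1-1},\qquad h=h_{i_1},\qquad \zeta=\min\{1,\varepsilon+4/h\}.
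\]
We have $x_j\le x\le x_{i_0-1}$ and $g_i\ge G_i$, and each $\omega_i$ is
nonincreasing. Therefore
\begin{align}
s&\ge ae^{-J}\bigl(1-\varepsilon(1-x)/4\bigr),\label{eq:s}\\
\sum_{i>j}\bigl(\psi_i(h_i)-\psi_i(g_i)\bigr)
&\ge\omega_{i_1}(h)J\ge\bigl((1-\zeta)\kappa(x)+\zeta\bigr)J.\label{eq:psi}
\end{align}

It remains to absorb the two losses $\eta$ and $\varepsilon(1-x)/4$. Let
\[
Z=1-\frac{x_j}{x}\bigl(1-\zeta(1-x)\bigr)
\ \ge\ \max\Bigl\{1-\frac{x_j}x,\ \zeta(1-x)\Bigr\}.
\]
By \eqref{eq:G}, the terms of $\eta$ with $i<i_1$ sum to at most
$(\sqrt x-\sqrt{x_j})/4\le(1-x_j/x)/4\le Z/4$. The terms with $i\ge i_1$ sum to at
most $(1-x)/4$, again by \eqref{eq:G}. They also sum to at most $2(1-x)/h$, because
there are at most $K(1-x)$ of them and each has $h_i-\sigma\ge h/2$. Their sum is
thus at most $\zeta(1-x)/2\le Z/2$. Finally, $\varepsilon(1-x)/4\le Z/4$ because
$\varepsilon\le\zeta$. The losses total at most $Z$, and \eqref{eq:s} gives
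\[
\frac{(1-\eta)s}{x_j}\ge ae^{-J}\,\frac{1-Z}{x_j}
=ae^{-J}\Bigl(\frac{1-\zeta}x+\zeta\Bigr).
\]
Insert this and \eqref{eq:psi} into \eqref{eq:increment}. Since $a\le1$,
\[
\Phi_j(M')-\Phi_j(M)\ge
a\Bigl[(1-\zeta)\Bigl(\frac{e^{-J}}x+\kappa(x)J\Bigr)+\zeta\bigl(e^{-J}+J\bigr)\Bigr]
\ge a,
\]
where the last step is \eqref{eq:scalar}, applied at $x$ and at $1$.
\end{proof}

\subsection*{Part 2 of the proof.}

Extend $M_t$ to real $t\in[0,T]$ by linear interpolation. This path is continuous
and nondecreasing. We define phases backward in time, starting with index $j=q$
and end time $T$.

If $j=m$, the phase runs from time $0$ to its end time and the construction stops.
If $j<m$, let $\tau$ be the last time, no later than the end time, at which
\begin{align}\label{eq:merge}
\lambda_l-S_j\le G_l\quad\text{for some }l>j.
\end{align}
This time exists because the condition is closed and holds at time $0$. Phase $j$
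runs from $\tau$ to its end time. The preceding phase has end time $\tau$ and an
index $l$ that satisfies \eqref{eq:merge}.

If phase $j$ has positive length, then $M_t$ is $j$-separated throughout it. There
are at most $r$ boundaries between phases. So all but at most $r$ of the steps
$[t-1,t]$ lie inside a single phase, and Lemma~\ref{lem:step} applies to them. On
the remaining fragments the potentials do not decrease. Since $\Phi_m(0)=0$,
summing over the phases gives
\begin{align}\label{eq:telescope}
\sum_{t=1}^T\min\{\ell_t,1\}\le r+\Phi_q(M_T)
+\sum_{\text{boundaries}}\bigl(\Phi_l(M_\tau)-\Phi_j(M_\tau)\bigr).
\end{align}
At a boundary we have $S_l\ge S_j$, and \eqref{eq:merge} implies
\[
\Phi_l-\Phi_j\le K(S_l-S_j)\le\frac{K(l-j)}{l}\,G_l\le8\sum_{j<i\le l}\sqrt{K/i}.
\]
The ranges $j<i\le l$ are disjoint, so the last sum in \eqref{eq:telescope} is at
most $16\sqrt{Km}\le16K$.

Next, $\Phi_q(M_T)\le(K/q)\OPT_r+\sum_{i>q}\psi_i(U_i)$. Note that
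$G_i\le8\le U_i$. Splitting the integral at $8$, and using
$\varepsilon\Lambda\le1$ and $\kappa+\varepsilon\le3/2$, we find
\begin{align*}
\psi_i(U_i)
&\le\frac12\log\frac1{x_i}+\bigl(\kappa(x_{i-1})+\varepsilon\bigr)\log\frac{U_i}8+\frac12\\
&\le\kappa(x_{i-1})\Lambda+\frac32+\frac32\log(2+\Lambda)
+\frac12\log\frac1{x_i}+\frac32\log\frac1{1-x_{i-1}}.
\end{align*}
Each of the sums $\sum_i\log(1/x_i)$ and $\sum_i\log(1/(1-x_{i-1}))$ is at most
$K\int_0^1\log(1/x)\,dx=K$. Hence
\[
\sum_{i>q}\psi_i(U_i)\le\Lambda\sum_{j=q}^{m-1}\kappa(j/K)
+K\Bigl(\frac72+\frac32\log(2+\Lambda)\Bigr).
\]
Substituting into \eqref{eq:telescope} and using $r\le K$ proves
\eqref{eq:general}, and with it the lower bound on $V(n)$.

\subsection*{Part 3 of the proof.}

Our planner maintains a subspace $E$ and a symmetric operator $W$ on $E$ that
dominates the compression of $M_t$ to $E$. In particular,
$\lmin(M_t)\le\lmin(W)$. Initially $E=\RR^k$ and $W=0$. The \emph{spread} of $W$ is
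$\lmax(W)-\lmin(W)$.

It suffices to answer goals in $E$ with vectors in $E$. Given a general goal
$p=p_E+p_\perp$ with $p_E\in E$ and $p_\perp\perp E$, the planner computes its
answer $v$ to $p_E/\norm{p_E}$, or to any unit vector of $E$ if $p_E=0$. Our
answers will have inner product at least $1$ with their goals. The planner adds
$vv^\top$ to $W$ and returns $\norm{p_E}v+p_\perp$. This vector satisfies
Assumptions~\ref{as:bounded} and~\ref{as:aligned}, and the domination is
preserved.

\paragraph{A damped step.}
Let $p\in E$ be the goal, let $\gamma$ be the spread of $W$, and let $z\ge1$.
Choose a unit top eigenvector $f_1$ of $W$ and a unit vector $f_2\perp f_1$ in $E$
so that $p$ is a nonnegative combination of $f_1$ and $f_2$. Answer with
$v=zf_1+f_2$, for which $\ip vp\ge1$. The compression of $W+vv^\top-\lmax(W)I$ to
the span of $f_1,f_2$ dominates
\[
\begin{bmatrix}z^2&z\\z&1-\gamma\end{bmatrix}.
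\]
The top eigenvalue of this matrix is $1+z^2-y$, where $y\in[0,1]$ solves
$(1-y)(z^2+\gamma-y)=z^2$. Thus $y\le\gamma/(\gamma+z^2)$. The trace of $W$ rises
by $1+z^2$, so the sum of all its eigenvalues but the largest rises by at most
$\gamma/(\gamma+z^2)$.

\paragraph{A stage.}
Fix $K\ge k$ and $g\ge0$, and write $\theta_j=\theta(j/K)$ and
$\kappa_j=\kappa(j/K)$. Stage $j$ begins with $\dim E=j+1$ and with spread at most
$g$. It consists of
\[
n_j=\bigl\lfloor(\Lambda-\log(2+g))_+/\theta_j\bigr\rfloor
\]
damped steps, of which the $t$-th uses $1+z_t^2=(2+g)e^{\theta_jt}\le b^2$. The
spread before that step satisfies
\[
\gamma\le g+(2+g)\sum_{s=1}^{t-1}e^{\theta_js}\le\frac{z_t^2}{e^{\theta_j}-1}.
\]
So each step adds at most $e^{-\theta_j}$ to the sum of the $j$ smallest
eigenvalues. At the end of the stage we restrict $E$ and $W$ to the span of $j$
bottom eigenvectors. Over the whole stage, the mean eigenvalue of $W$ rises by at
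most
\begin{align}\label{eq:stage}
n_je^{-\theta_j}/j=n_j\kappa_j/K.
\end{align}
Note also that $\lmin(W)$ never decreases.

\paragraph{The schedule.}
Let $N(K)=\Lambda\sum_{j<k}1/\theta(j/K)$. This function is continuous and tends
to $0$ as $K\to\infty$. Appendix~\ref{app:shape} shows that
\begin{align}\label{eq:sumtheta}
\sum_{j=1}^{k-1}\frac1{\theta(j/K)}\le k\qquad\text{for all }K\ge k.
\end{align}
Take $K=k$ if $n\ge N(k)$, and otherwise choose $K>k$ with $N(K)=n$. For the first
$n_0=n-\sum_{j=1}^{k-1}n_j$ rounds the planner answers $v=p$. It then runs stages
$k-1,\ldots,1$. Provided that each stage begins with spread at most $g$,
\eqref{eq:stage} gives
\[
\lmin(M_n)\le Q:=\frac{n_0}k+\sum_{j=1}^{k-1}\frac{n_j\kappa_j}K.
\]
By \eqref{eq:sumtheta}, $n_0\le n-N(K)+k(1+\log(2+g))$. Our choice of $K$ ensures
that $(n-N(K))/k=(n-N(K))/K$. Since $n_j\le\Lambda/\theta_j$ and
$1-\kappa_j=\theta_j\kappa_j$,
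\begin{align}\label{eq:Q}
Q\le\frac1K\Bigl(n-\Lambda\sum_{j=1}^{k-1}\kappa_j\Bigr)+1+\log(2+g)
\le\Psi(n)+1+\log(2+g).
\end{align}
It remains to choose $g$ so that the proviso holds.

\paragraph{Case 1: an arbitrary rule.}
Take $g=2k^2\Lambda$. At most $k\Lambda$ rounds remain after round $n_0$. If
$\lmin(M_{n_0})\le n_0/k-k\Lambda$, the planner skips the stages and keeps
answering $v=p$. This leaves $\lmin(M_n)\le n_0/k\le Q$. Otherwise
$\lmin(W)\ge n_0/k-k\Lambda$ from then on. By induction and \eqref{eq:stage}, the
mean eigenvalue at the start of each stage is at most $n_0/k+k\Lambda$. The spread
is at most $k$ times the difference between the mean and the minimum, hence at
most $g$. Now \eqref{eq:Q} gives the bound on $V_\star(n)$.

\paragraph{Case 2: the minimal eigenvector rule.}
Take $g=1$, and first run the schedule with goals that are minimal eigenvectors of
$W$. The first $n_0$ rounds keep the spread at most $1$. In a damped step we may
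take $f_2=p$. Then only two eigenvalues move: the largest stays largest, and the
smallest rises by at most $1$. The $j$ smallest eigenvalues therefore stay within
distance $1$ of each other during stage $j$, and every stage begins with spread at
most $1$.

In this run $E$ is invariant under $M_t$, and $W$ is the restriction of $M_t$ to
$E$. Whenever the scheduled goal is not a minimal eigenvector of $M_t$, there is a
minimal eigenvector in $E^\perp$. We then insert a round that uses this vector as
both goal and answer, which changes neither $E$ nor $W$. The result is a run of
the minimal eigenvector rule. After $n$ rounds it has completed at most $n$
scheduled ones, and $\lmin(W)$ never decreases, so $\lmin(M_n)\le Q$. Since
$1+\log3<3$, Theorem~\ref{thm:main} is proved.

\paragraph{Case 3: a deterministic PCA learner.}
Work inside a fixed $m$-dimensional subspace, which plays the role of $\RR^k$. In
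each round it contains a unit vector orthogonal to the learner's subspace. We use
that vector as the goal, so that $\ell_t\ge1$. Starting from $W=0$, run stages
$m-1,\ldots,q$ with $K=m$ and $g=m\Lambda$. They take $T\le m\Lambda$ rounds. At the
start of a stage the trace of $W$ is at most the number of rounds played, so the
spread is at most $g$. At the end, $\OPT_r\le\operatorname{tr}W\le
q\sum_jn_j\kappa_j/m$ by Ky Fan's minimum principle and \eqref{eq:stage}. Hence
\[
T-\frac mq\OPT_r\ge\sum_{j=q}^{m-1}n_j\theta_j\kappa_j
\ge\Lambda\sum_{j=q}^{m-1}\kappa_j-r\bigl(1+\log(2+m\Lambda)\bigr).
\]
This completes the proof of Theorem~\ref{thm:general}. \hfill$\square$

\section{Related Work}\label{sec:related}

The closest result is \eqref{eq:old}, and we are not aware of a later improvement.
Two ideas in our proof come from its proof in~\cite{mjr}. One is to control sums
of small eigenvalues through the secular equation of Bunch, Nielsen, and
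Sorensen~\cite{bns}. The other is to cut time at the last moment when certain
eigenvalues are close. The exponential form of \eqref{eq:secular} is Krein's
spectral shift formula~\cite{krein}, and the positivity of the weights $\rho_l$ is
classical; see Kerov~\cite{kerov}.

Later work on the system \eqref{eq:system}, by Kakade et al.~\cite{kakade} and by
Wagenmaker, Shi, and Jamieson~\cite{wsj}, obtains regret bounds and task-specific
designs. It assumes Gaussian noise, resets, and a planner for general costs.
Near-optimal E-optimal designs can be computed when all candidate vectors are
available~\cite{alsw,lz}. Our model offers only the promise in
Assumption~\ref{as:aligned}. Rules that aim at a minimal eigenvector are also used
in sensor placement~\cite{jsl} and model reduction~\cite{pdg}.

The usual tools for rank-one updates are elliptical potentials~\cite{aps,cva} and
the barrier of Batson, Spielman, and Srivastava~\cite{bss}. Arguments of this kind
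can be combined to give a logarithmic waiting time, at the price of a constant
factor in the slope. Lemma~\ref{lem:step} avoids that loss, which is needed for
the exact slope, the constant $c_k$, and the exact competitive ratio.

Warmuth and Kuzmin~\cite{wk} observed that follow-the-leader and other
deterministic learners for online PCA can be forced to lose a constant factor. The
lower bound in Corollary~\ref{cor:pca} is this standard argument. Much subsequent
work studies randomized learners with small regret~\cite{kw,nkw}. Projecting onto
the leading eigenvectors of such a learner's mean prediction gives the ratio
$m/(m-r)$, with an additive term proportional to its regret. We know of no earlier
matching upper bound for ordinary PCA. The ratio has the same form as those for
paging with a larger cache~\cite{st} and for Frequent Directions~\cite{fd}. The
latter concerns the final subspace, computed after all points are seen.

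\section{Discussion and Open Problems}\label{sec:open}

When a planner promises only alignment, aiming at the minimal eigenvector is
optimal to second order, and long feature vectors cause only a logarithmic delay.
Several questions remain.
\begin{itemize}
\item Our bounds on $V(n)/\alpha^2$ differ by $O(\log(2+\Lambda))$. Is there a
third term of this order? Can another rule gain a term of order $\log k$?
\item When $n$ is much smaller than $k\Lambda/\log\Lambda$, the error in
Theorem~\ref{thm:main} exceeds $\Psi(n)$. What is $V(n)$, up to a constant factor,
in this range?
\item Worst-case optimality does not make the rule E-optimal on every instance.
Suppose the available features are the vectors $2e_i$ and $\{\pm1\}^k$, the
planner maximizes alignment, and ties favor coordinate goals. The rule then has
slope $4/k$, while sampling sign vectors has slope $1$. For which feature sets
does the rule approach the E-optimal design?
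\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:shape}}\label{app:shape}

The substitution $x=(1+\theta)e^{-\theta}$ has $dx=-\theta e^{-\theta}d\theta$. It
gives
\[
\int_0^1\frac{dx}{\theta(x)}=1,\qquad
\int_0^1\kappa(x)\,dx=\int_0^\infty\frac{ye^{-y}}{1+y}\,dy=c_\infty,\qquad
\frac{d}{dx}\bigl(x\kappa(x)\bigr)=\frac1{\theta(x)}.
\]
Since $1/\theta$ is increasing, the first identity implies \eqref{eq:sumtheta}.
Since $\kappa$ is increasing with values in $(0,1]$,
\begin{align}\label{eq:riemann}
0\le\int_0^{k/K}\kappa(x)\,dx-\frac1K\sum_{j=1}^{k-1}\kappa(j/K)\le\frac1k.
\end{align}
Taking $K=k$ gives the bounds on $c_k$.

Consider the expression maximized in $\Psi(n)$ as a function of $y=1/K$. By the
third identity its derivative is $n-\Lambda\sum_{j<k}1/\theta(jy)$, which is at
least $n-k\Lambda$. So for $n\ge k\Lambda$ the supremum is attained at $K=k$.

Finally, let $\tau=n/(k\Lambda)$. By \eqref{eq:riemann}, $\Psi(n)/\Lambda$ exceeds
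$\sup_{0<y\le1}\bigl(\tau y-\int_0^y\kappa\bigr)$ by an amount in $[0,1/k]$. The
maximizer is $y=\kappa^{-1}(\min\{\tau,1\})=f(\tau)$. As a function of $\tau$, this
supremum therefore has derivative $f(\tau)$, and it vanishes at $\tau=0$.
\hfill$\square$

\section{Proof of Corollaries~\ref{cor:id} and~\ref{cor:pca}}\label{app:cor}

\paragraph{Corollary~\ref{cor:id}.}
List the features round by round, placing the aligned feature first in each
successful round. This does not change the Gram matrix at the end of any round.
Let $M$ be the final Gram matrix. Theorem~\ref{thm:general} with $K=m=k$ and
$r=k-1$ gives
\[
\lmin(M)\ge\alpha^2\bigl(n/k-c_k\Lambda-C_\Lambda\bigr)\ge\lambda:=\frac{\alpha^2n}{2k},
\]
because $c_k\le1/2$ and $C_\Lambda\le22.5+\Lambda$.

Write $\phi_t=\phi(\vb x_t,\vb u_t)$ and $B=\sum_t\phi_t\vb w_t^\top$, so that
$\widehat A-A_\star=B^\top M^{-1}$. For a fixed unit vector $z$, the variables
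$\ip z{\vb w_t}$ are conditionally $b_w$-sub-Gaussian. The self-normalized bound
\cite[Theorem~1]{aps} states that, with probability at least $1-\delta'$,
\[
\norm{(M+\lambda I)^{-1/2}Bz}^2\le
b_w^2\bigl(\log\det(I+M/\lambda)+2\log(1/\delta')\bigr).
\]
Apply this with $\delta'=5^{-d}\delta$ on a $1/2$-net of the unit sphere with at
most $5^d$ points. The norm of $(M+\lambda I)^{-1/2}B$ is at most twice the
maximum over the net. We also have
$\log\det(I+M/\lambda)\le k\log(1+Tb^2/(k\lambda))$, and
$\norm{(M+\lambda I)^{1/2}M^{-1}}\le\sqrt{2/\lambda}$ when $M\succeq\lambda I$.
Combining these estimates proves the claim. \hfill$\square$

\paragraph{Corollary~\ref{cor:pca}.}
Use Theorem~\ref{thm:general} with $\alpha=b=1$ and $K=m$, and note that
$\ell_t\le1$ and $C_0<23$. For the converse, let each $v_t$ be a unit vector that
lies in a fixed $m$-dimensional subspace and is orthogonal to the learner's
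subspace. The learner loses $T$, while $\OPT_r\le(m-r)T/m$. \hfill$\square$

\end{document}
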